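\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.}\ {\itshape #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{Dyson's Two-Time Laws Do Not Determine the Dynamics of Three or More Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Narayan and Shastry showed that the spectra of a Gaussian matrix at two
strengths of a Gaussian perturbation are distributed as Dyson's Brownian
motion at two times. We determine how much such laws fix when the two
$N\times N$ matrices (real, complex or quaternion Hermitian) may have any
joint distribution. The Gaussian laws of the spectra at all sets of $k$
strengths force all the higher laws if and only if
$k\ge N+2-\lfloor(\sqrt{8N+17}-1)/2\rfloor$. For smaller $k$, the law at $k+1$
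given strengths can even be singular to the Gaussian one. For $k=2$ the
ambiguity survives the thermodynamic limit. For all large $N$ we construct
ensembles with exactly Dyson's two-time laws whose level curvature
distribution and three-point density correlations, near the band centre and
zero strength, stay a fixed distance from the Gaussian ones.
\end{abstract}
\maketitle

Some thirty years ago, Simons, Lee and Altshuler found that the correlations
between the levels of a disordered system at two values of an external
parameter take a universal form, and proposed that they are those of the
Calogero-Sutherland model~\cite{sla}. Narayan and Shastry~\cite{ns} accounted
for this by an identity that holds at every matrix size. When the Hamiltonian
and its perturbation are independent Gaussian matrices, the spectra at two
parameter values have the joint law of Dyson's Brownian motion~\cite{dyson} at
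two times (see also Ref.~\cite{been}). They also pointed out that the identity
fails at three values. Quantities that involve three values have therefore
needed separate calculations. The best known is the distribution of level
curvatures, conjectured by Zakrzewski and Delande~\cite{zd} and derived for
the Gaussian ensembles by von Oppen and by Fyodorov and Sommers~\cite{curv}.
A recent account of this history is given in Ref.~\cite{fyo}.

The failure of the identity leaves open whether Dyson's two-time laws
{\it determine\/} the remaining ones. They are strong constraints: they
prescribe the joint law of all $2N$ levels at a continuum of pairs of
parameter values, while the whole motion depends on finitely many random
numbers. Here we show that, in each of the three symmetry classes, they
determine it only for $N\le2$. We find the exact number of parameter values
that must be observed jointly, which is $N-\sqrt{2N}+O(1)$. We then show that
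the two-time laws fail to fix even the local statistics as $N\to\infty$,
including the curvature distribution.

Let $\beta=1,2$ or $4$, and consider $N\times N$ Hermitian matrices with real,
complex or quaternion entries respectively. Each has $N$ real eigenvalues
(Kramers pairs are counted once), and $\Tr$ denotes the real part of the
trace. In the units of Ref.~\cite{ns},
\begin{equation}
H(x)=H_0\cos(x/a)+aV\sin(x/a),\qquad a^2=2N/\pi^2\beta ,
\end{equation}
and we write $\epsilon_i(x)$ for the ordered eigenvalues of $H(x)$. An
{\it ensemble\/} is any probability law for the pair $(H_0,V)$. It is
{\it stationary\/} if it is invariant under translations of $x$. Its
{\it $k$-time laws\/} are the joint laws of the spectra of
$H(x_1),\dots,H(x_k)$, for all $x_1,\dots,x_k$.

The Gaussian ensemble $\mu$ has density proportional to
$\exp(-\Tr H_0^2/2a^2-\Tr V^2/2)$. For large $N$ its mean level spacing at the
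band centre is one. The result of Ref.~\cite{ns} is that its two-time laws are
those of Dyson's stationary process, at time separation
$-a^2\ln\cos[(x_1-x_2)/a]$ for $|x_1-x_2|<\pi a/2$. Put
\begin{equation}
k_*(N)=N+2-\Big\lfloor\frac{\sqrt{8N+17}-1}{2}\Big\rfloor .
\end{equation}
This equals $1,2,3,3,4$ for $N=1,\dots,5$, and exceeds $2$ for all $N\ge3$.

\stmt{Theorem 1}{Let $\beta\in\{1,2,4\}$ and $N,k\ge1$.

(a) If $k\ge k_*(N)$, an ensemble with the $k$-time laws of $\mu$ has the
multi-time laws of $\mu$ of every order.

(b) If $k<k_*(N)$, there is a stationary ensemble $\nu$, with
$\frac12\mu\le\nu\le\frac32\mu$, that has the $k$-time laws of $\mu$ and a
different $(k+1)$-time law at every set of $k+1$ values distinct modulo
$\pi a$.

(c) If $k<k_*(N)$ and $k+1$ such values are given, there is an ensemble with
the $k$-time laws of $\mu$ whose $(k+1)$-time law at these values is singular
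to that of $\mu$.}

The proof of Theorem 1 gives no control on the scale of the differences, which
might be far finer than a level spacing. The next result excludes this
possibility for $k=2$. For smooth functions $f,f_1,f_2,f_3$ of compact support,
define
\begin{equation}
\Phi_1=\sum_{i:\,|\epsilon_i(0)|\le1}f\big(\epsilon_i''(0)\big),\qquad
\Phi_2=\prod_{l=1}^3\Tr f_l\big(H(x_l)\big). \label{obs}
\end{equation}
The mean of $\Phi_1$ tests the curvature distribution at the band centre. The
mean of $\Phi_2$ tests the three-point density correlation considered in
Ref.~\cite{ns}.

\stmt{Theorem 2}{Let $\beta\in\{1,2,4\}$. There are $c>0$, functions
$f,f_1,f_2,f_3$ and values $x_1,x_2,x_3$, all independent of $N$, with the
following property. For every sufficiently large $N$ there is a conjugation
invariant ensemble $\nu$, with $\frac12\mu\le\nu\le\frac32\mu$, whose two-time
laws are exactly those of $\mu$, and for which
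\[
\big|\langle\Phi_\alpha\rangle_\nu-\langle\Phi_\alpha\rangle_\mu\big|\ge c,
\qquad \alpha=1,2 .
\]}

In these ensembles each single $H(x)$ is an exactly Gaussian matrix, and the
spectra of $H_0$ and $V$ are independent. Only the distribution of the relative
orientation of their eigenvectors, given the spectra, has been changed.

The closest earlier result known to us is that of F\"ollmer, Wu and
Yor~\cite{fwy}, who showed that for no finite $k$ do the $k$-time laws
characterize ordinary Brownian motion. For levels, the motion must come from
two fixed matrices, and this produces a threshold. Our proof of Theorem 1
combines three classical ideas. These are the Cram\'er-Wold device~\cite{cw},
the use of differential operators in tomography to produce functions with
vanishing projections~\cite{ssw}, and the methods of Sylvester and Terracini
for writing several binary forms as sums of powers of the same linear
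forms~\cite{cc}. Theorem 2 rests on an identity, Eq.~(\ref{key}) below, which
we have not found elsewhere.

We begin with Theorem 1. Let ${\cal E}_m$ be the space of homogeneous
polynomials of degree $m$ in $\cos(x/a)$ and $\sin(x/a)$, with the $L^2$ inner
product over a period. Its dimension is $m+1$. In this proof, ``distinct''
means distinct modulo $\pi a$. An element of ${\cal E}_m$ can be prescribed
freely at $m+1$ distinct points and is determined by those values. Put
\[
p_m(x)=\Tr H(x)^m,\qquad
p=(p_1,\dots,p_N)\in{\cal E}={\cal E}_1\oplus\dots\oplus{\cal E}_N .
\]
The spectrum at $x$ and the vector $(p_m(x))_{m\le N}$ determine each other.
The map $(H_0,V)\mapsto p$ is proper, so its range ${\cal K}$ is closed. Let
${\cal S}_k\subset{\cal E}^*$ be the set of functionals
\begin{equation}
\ell(p)=\sum_{m=1}^N\ell_m(p_m),\qquad
\ell_m(p_m)=\sum_{l=1}^k c_{lm}\,p_m(x_l). \label{func}
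\end{equation}
To know the $k$-time laws is to know the characteristic function of $p$ on
${\cal S}_k$. Finally set
\[
d=\sum_{m=k}^N(m-k+1).
\]
If $k>N$ then $d=0$. Otherwise $d=j(j-1)/2$ with $j=N+2-k$, and $d\le k$ reads
$j(j+1)/2\le N+2$. Thus $d\le k$ exactly when $k\ge k_*(N)$.

{\it Proof of (a).} Suppose $d\le k$. Choose distinct $x_1,\dots,x_k$ and
disjoint sets $I_m\subset\{1,\dots,k\}$ of size $m-k+1$, for $k\le m\le N$.
Let $c_{lm}=1$ if $l\in I_m$, and $c_{lm}=0$ otherwise. We claim that the map
$(x_l,c_{lm})\mapsto\ell$ has surjective differential at this point. Let
$p\in{\cal E}$ annihilate the range of the differential. Varying the $c_{lm}$
gives $p_m(x_l)=0$ for all $l,m$. Hence $p_m=0$ for $m<k$, and otherwise
\[
p_m(x)=r_m(x)\prod_l\sin[(x-x_l)/a],\qquad r_m\in{\cal E}_{m-k}.
\]
Varying the $x_l$ gives $r_m(x_l)=0$ for $l\in I_m$. So $p=0$, as claimed, and
${\cal S}_k$ contains an open set.

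Now let $\nu$ have the $k$-time laws of $\mu$. The quantity
$s=\Tr H(0)^2+\Tr H(\pi a/2)^2$ is a polynomial in $p$. It has an exponential
moment under $\nu$, by the one-time laws and the Cauchy-Schwarz inequality. On
${\cal K}$, every polynomial in $p$ is bounded by a multiple of a power of
$1+s$. The moments $\langle\ell(p)^n\rangle$ are polynomials in $\ell$ that
agree for $\mu$ and $\nu$ on an open set, so all moments of $p$ agree.

For a polynomial $Q$, the difference of the two means of $Q(p)e^{-ts}$ is
analytic in a half plane ${\rm Re}\,t>-\delta$ and vanishes to all orders at
$t=0$. It therefore vanishes for all $t>0$. These functions, with $t>0$, span
a dense subspace of $C_0({\cal K})$ by the Stone-Weierstrass theorem. The two
laws of $p$ are thus equal. \done

{\it Proof of (b).} Suppose $d\ge k+1$. For $\ell\in{\cal E}^*$ define
\[
A_\ell:{\cal E}_k\to\bigoplus_{m=k}^N{\cal E}_{m-k}^*,\qquad
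(A_\ell Q)_m(r)=\ell_m(Qr),\qquad
\Theta(\ell)=\det(A_\ell^TA_\ell).
\]
The polynomial $\Theta$ is homogeneous of degree $2k+2$ and is invariant under
translations of $x$. It vanishes on ${\cal S}_k$, because
$Q=\prod_l\sin[(x-x_l)/a]$ then lies in the kernel of $A_\ell$.

Given $k+1$ distinct points, divide them into classes $I_m$, $k\le m\le N$,
with $|I_m|\le m-k+1$. Let $\ell^\circ_m$ be the sum of the evaluations at the
points of $I_m$, with $\ell^\circ_m=0$ for $m<k$. If $A_{\ell^\circ}Q=0$,
interpolation in ${\cal E}_{m-k}$ shows that $Q$ vanishes at all $k+1$ points,
so $Q=0$. Hence $\Theta(\ell^\circ)>0$.

We use Dixon's theorem: a general complex ternary form of degree $N$ is the
determinant of a symmetric $N\times N$ matrix of linear forms~\cite{dixon}. A
congruence turns one of the three coefficient matrices into the identity.
With Newton's identities, it follows that the polynomial map
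$(H_0,V)\mapsto p$ has dense range on complex symmetric pairs. Its
differential is therefore surjective at some real symmetric pair. In each of
our three classes it is then surjective on an open set of full measure, which
is invariant under translations of $x$. Exhaust this set by increasing
invariant smooth cutoffs of compact support. Each cutoff of $\mu$ has an image
with smooth density. So the law of $p$ under $\mu$ has an invariant, lower
semicontinuous density $\varrho$, vanishing outside ${\cal K}$.

Take a nonzero invariant smooth $\phi\ge0$ with compact support in
$\{\varrho>0\}$. Let $\Theta(\partial)$ be the constant coefficient operator
on ${\cal E}$ with $\Theta(\partial)e^\ell=\Theta(\ell)e^\ell$. Then
$h=\Theta(\partial)\phi/\varrho$, extended by zero, is bounded, and we set
$\nu=(1+\varepsilon h(p))\mu$ with $\varepsilon>0$ small. The characteristic
function of $p$ changes by $\pm\varepsilon\Theta(\ell)\hat\phi(\ell)$. This is
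zero on ${\cal S}_k$. It is nonzero at small nonzero multiples of each
$\ell^\circ$, since $\hat\phi(0)>0$. \done

{\it Proof of (c).} Take $\ell^\circ$ for the given points. By lower
semicontinuity there is a smooth $\phi$ with compact support in
$\{\varrho>0\}$ such that $0\le\phi\le\frac34\varrho$ and
$\int\phi\ge\frac12\int\varrho$. Let $b$ be a function of period one whose
derivative of order $2k+2$ is $\sum_{j\in{\mathbb Z}}\delta_j-1$. For integer
$n\to\infty$, Leibniz's rule gives
\begin{equation}
\frac{\Theta(\partial)[\phi\,b(n\ell^\circ)]}{n^{2k+2}\,\Theta(\ell^\circ)}
=\phi\sum_j\delta(n\ell^\circ-j)-\phi+O(1/n). \label{comb}
\end{equation}
The error is uniform, vanishes outside the support of $\phi$, and is
continuous off the hyperplanes $n\ell^\circ\in{\mathbb Z}$. Adding
Eq.~(\ref{comb}) to $\varrho$ does not change the characteristic function on
${\cal S}_k$. For large $n$ the sum is a positive measure on these
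hyperplanes, plus a density $\varrho'\ge0$ with
$\int\varrho'\le\frac23\int\varrho$. Setting $\varrho'=0$ on the hyperplanes
makes it lower semicontinuous, so the step can be repeated on $\varrho'$.

The iteration converges in total variation to a probability measure on
${\cal K}$ under which $\ell^\circ(p)$ is almost surely rational. We lift it
to pairs of matrices by a Borel right inverse of the map $p$. The variable
$\ell^\circ(p)$ is a function of the $k+1$ given spectra, and it has a density
under $\mu$. The two $(k+1)$-time laws are therefore mutually singular. \done

For Theorem 2 we need a substitute for $\Theta(\partial)$ that acts directly
on the matrices and can be estimated uniformly in $N$. We work in the
eigenbasis of $H_0$, so that $H_0=\Lambda={\rm diag}(\lambda_i)$ and $V$ is
Gaussian and independent of $\Lambda$. We keep the name $\mu$ for this law.
Any law for $(\Lambda,V)$ becomes a conjugation invariant ensemble when both
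matrices are conjugated by one independent Haar matrix.

Single out six levels and list them first. With $E_{ij}$ the matrix units, let
\[
Y_b=E_{2b-1,2b}-E_{2b,2b-1},\qquad \ad_b=[Y_b,\,\cdot\,],\qquad b=1,2,3.
\]
The $\ad_b$ commute, and $\ad_b\ad_{b'}\Lambda=0$ for $b\ne b'$. Define vector
fields on the pairs $(\Lambda,V)$ with distinct $\lambda_i$ by
\begin{equation}
\begin{aligned}
R_b:&\quad \dot\lambda_i=(\ad_bV)_{ii}, &&\dot V=[V,\Xi],\\
S_b:&\quad \dot\Lambda=0, &&\dot V=\ad_bV,\\
T_b:&\quad \dot\Lambda=0, &&\dot V=-\ad_b\Lambda,
\end{aligned}
\end{equation}
where $\Xi_{ij}=(\ad_bV)_{ij}/(\lambda_j-\lambda_i)$ and $\Xi_{ii}=0$. The
field $R_b$ perturbs $H_0$ by $\ad_bV$ and then diagonalizes it again. So if
$F$ is invariant under simultaneous conjugation, $R_bF$ is the derivative of
$F(\Lambda+r\ad_bV,V)$ at $r=0$. Our operator is
\begin{equation}
{\cal D}=\sum_\sigma\sgn(\sigma)\,S_{\sigma(2)}T_{\sigma(3)}R_{\sigma(1)},
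\end{equation}
summed over the permutations of $\{1,2,3\}$.

\stmt{Lemma 1}{For $l=1,2,3$, let $F_l$ be a smooth conjugation invariant
function of the single matrix $\Lambda+y_lV$, with $y_l\ne0$. Then
\begin{equation}
{\cal D}(F_1F_2F_3)=(y_2-y_1)(y_3-y_1)(y_3-y_2)\,
\det\big(R_bF_l\big)_{b,l=1}^3 . \label{key}
\end{equation}
In particular, ${\cal D}(F_1F_2)=0$.}

{\it Proof.} Let $(i,j,k)$ be a permutation, $F=F_1F_2F_3$ and
$V_s=e^{s\ad_j}V$. Since $\ad_i\ad_k\Lambda=0$,
\[
S_jT_kR_iF=\partial_r\partial_s\partial_t\,
F\big(\Lambda+r\ad_iV_s,\ V_s-t\ad_k\Lambda\big)\big|_{r=s=t=0}.
\]
The first argument plus $y$ times the second equals
\[
e^{-ty\ad_k}\Lambda+y\,e^{(r/y)\ad_i+s\ad_j}V+O(r^2)+O(t^2),
\]
and the error terms do not affect the mixed derivative. The main term is
conjugate to
\[
L(y,q)=\Lambda+y\exp\Big(y^{-1}\sum_bq_b\ad_b\Big)V,
\]
evaluated at $(q_i,q_j,q_k)=(r,sy,ty^2)$. Introduce nine variables $Q_{bn}$,
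with $n=0,1,2$, and put $q^{(l)}_b=\sum_nQ_{bn}y_l^n$. We have shown that
\[
{\cal D}F=\det\Big(\frac{\partial}{\partial Q_{bn}}\Big)
\prod_lF_l\big(L(y_l,q^{(l)})\big)\Big|_{Q=0}.
\]
Now $\partial/\partial Q_{bn}=\sum_ly_l^n\,\partial/\partial q_b^{(l)}$. The
determinant therefore factors into the Vandermonde determinant of the $y_l$
and $\det(\partial/\partial q^{(l)}_b)$. The latter differentiates each $F_l$
once, which gives Eq.~(\ref{key}). The last assertion is the case $F_3=1$.
\done

We shall add to $\mu$ a bounded density in the range of the adjoint of
${\cal D}$. It will be supported where the six levels form a tight cluster, so
that for small $x$ they move almost as an isolated system. We treat the
isolated system first. A superscript $0$ refers to the case $N=6$, with
$\Lambda=\xi={\rm diag}(\xi_i)$ and $V=B$. Let
\[
dm=\prod_{i<j}(\xi_j-\xi_i)^\beta\,d\xi\,\gamma(dB)
\quad\text{on}\quad 0<\xi_1<\dots<\xi_6<1,
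\]
where $\gamma$ is the Gaussian law of $B$. Put
\[
\kappa_i=2\sum_{j\ne i}\frac{|B_{ij}|^2}{\xi_i-\xi_j},\qquad
\Phi_1^0=\sum_{i=1}^6g(\kappa_i),\qquad
\Phi_2^0=\prod_{l=1}^3\Tr g_l(\xi+y_lB).
\]

\stmt{Lemma 2}{There are numbers $y_l$ and smooth compactly supported
functions $g$, $g_l$ and $\phi(\xi,B)$ such that
$\int\phi\,{\cal D}^0\Phi^0_\alpha\,dm\ne0$ for $\alpha=1,2$.}

{\it Proof.} It suffices to make both ${\cal D}^0\Phi_\alpha^0$ nonzero at one
point, and to take for $\phi$ a small bump there. Let $\xi_i=i/7$, and let $B$
be the adjacency matrix of the graph with edges $12$, $14$, $15$, $16$, $34$,
$56$.

Choose $g_l$ with $g_l'(\xi_i)=\delta_{i,2l-1}$. Then
$R^0_b\Tr g_l(\xi+y_lB)\to2\delta_{bl}$ as $y_l\to0$. By Eq.~(\ref{key}),
${\cal D}^0\Phi_2^0\ne0$ for small, distinct, nonzero $y_l$.

At our point, $\kappa_1=-14(1+\frac13+\frac14+\frac15)$, while
$\kappa_i\ge-14$ for $i>1$. Call the first value $\kappa_*$. Take
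$g(\kappa)=(\kappa-\kappa_*)^3/6$ near $\kappa_*$, and $g=0$ near the other
five values. Then
\[
{\cal D}^0\Phi_1^0=\sum_\sigma\sgn(\sigma)\,
(R^0_{\sigma(1)}\kappa_1)(S^0_{\sigma(2)}\kappa_1)(T^0_{\sigma(3)}\kappa_1).
\]
Direct differentiation gives
\[
T^0_1\kappa_1=4,\quad T^0_2\kappa_1=T^0_3\kappa_1=S^0_2\kappa_1=0,\quad
S^0_3\kappa_1=\frac4{\xi_1-\xi_5}-\frac4{\xi_1-\xi_6}\ne0 .
\]
It remains to check that $R_2^0\kappa_1\ne0$. Let $\psi(y)$ be the real
normalized ground state of $\xi+yB$. By first order perturbation theory,
$R_2^0\kappa_1$ is the second derivative at $y=0$ of
\[
\langle\psi,[Y_2,B]\psi\rangle=-y^{-1}\langle\psi,[Y_2,\xi]\psi\rangle
=2(\xi_3-\xi_4)\psi_3\psi_4/y .
\]
The eigenvalue equation shows that $\psi_4$ and $\psi_3$ vanish to orders
exactly one and two. This expression thus vanishes to order exactly two. \done

We next control the other levels. From now on $N$ is large. The constants
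$c,C>0$ may change from line to line, but do not depend on $N$. Let ${\cal A}$
be the event that exactly six levels lie in $(-2,2)$. On it we list these
first, in increasing order, and write
\[
\Lambda=\begin{pmatrix}\Lambda_0&0\\0&M\end{pmatrix},\qquad
V=\begin{pmatrix}B&G^*\\G&W\end{pmatrix},\qquad
K_t=(M-t)^{-1}\quad(0\le t\le1).
\]
A {\it word\/} is a $6\times6$ matrix
\begin{equation}
G^*D_1WD_2W\cdots WD_rG,\qquad r\ge1, \label{word}
\end{equation}
in which each $D_s$ is a product of one or more factors $K_t$, with arbitrary
values of $t$. Its {\it length\/} is the total number of these factors. Let
$u_n$ be the supremum of the operator norms of the words of length $n$, and
put
\[
\rho=\max\Big(1,\ \sup_{n\ge1}u_n^{1/n}\Big).
\]
This depends only on $(M,G,W)$ and is preserved by the flows of $S_b$ and
$T_b$. For $j\ge1$, let $n_j$ be the number of levels with
$2^j\le|\lambda|<2^{j+1}$, and let $\theta_j=\sum_{|\lambda|\ge2^j}1/\lambda$.
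We call the spectrum {\it $A$-regular\/} if $n_j\le A2^j$ and
$|\theta_j|\le A$ for all $j\ge1$. This is a condition on the levels outside
$(-2,2)$ only. It implies $\sum_{|\lambda|\ge2^j}\lambda^{-2}\le2A\,2^{-j}$.

\stmt{Lemma 3}{There are constants $A$ and $\rho_0$ such that, with
probability at least $c$, the event ${\cal A}$ occurs, the spectrum is
$A$-regular, and $\rho\le\rho_0$.}

{\it Proof.} We use the following bound of Najnudel and Vir\'ag~\cite{nv},
stated in our units. If ${\cal N}(I)$ is the number of levels in an interval
$I$ and ${\cal N}_{\rm sc}(I)$ is the number predicted by the semicircle law,
then for all $N$ and $I$,
\begin{equation}
\big\langle[{\cal N}(I)-{\cal N}_{\rm sc}(I)]^2\big\rangle_\mu
\le C\ln(2+|I|). \label{nv}
\end{equation}
The semicircle density is even and at most one. Hence $(n_j-2^{j+1})_+$ has
$L^2$ norm at most $C\sqrt j$. Also
\[
\theta_j=\int_{2^j}^\infty
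\big[{\cal N}([2^j,t))-{\cal N}((-t,-2^j])\big]\frac{dt}{t^2}
\]
has $L^2$ norm at most $C\sqrt j\,2^{-j}$. Summing over $j$ shows that the
probability of $A$-regularity tends to one as $A\to\infty$, uniformly in $N$.

Next fix a large power of two, $L$, and a large $A_1$. By Eq.~(\ref{nv}), with
probability at least $1/2$ the spectrum is $A_1$-regular and $(-L,L)$ contains
between $6$ and $3L$ levels. Given the levels outside, those inside have
density proportional to
$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_iw_L(\lambda_i)$, where
\begin{equation}
w_L(t)=e^{-t^2/2a^2}\prod_{|\lambda|\ge L}(1-t/\lambda)^\beta . \label{w}
\end{equation}
We have $1-u\le e^{-u}$ always, and $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$. So
regularity gives $w_L\le C$ on $(-L,L)$ and $w_L\ge c$ on $[-L/2,L/2]$. The
conditional probability that six of these levels lie in $(-2,2)$, and the rest
in $(2,L/2)$, is then bounded below. Thus $\mu({\cal A})\ge c$. We fix $A$ so
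large that ${\cal A}$ and $A$-regularity together have probability bounded
below, and condition on such a spectrum.

Let $\Pi_0$ project on the first six levels, and let $\Pi_j$ project on those
counted by $n_j$. Extend the $K_t$ by zero on the range of $\Pi_0$. We claim
that, with probability at least $1/2$, for all $i,l\ge0$,
\begin{equation}
\|\Pi_iV\Pi_l\|\le C2^{J/2},\qquad
\|\Pi_iVK_0\Pi_{>J}V\Pi_l\|\le C2^{3(i+l)/8}, \label{links}
\end{equation}
where $J=\max(i,l)$ and $\Pi_{>J}=\sum_{j>J}\Pi_j$. An $n\times n$ Gaussian
matrix has norm above $C(\sqrt n+t)$ with probability at most
$Ce^{-t^2}$~\cite{ver}. Applying this to the compressions of $V$ to
$\Pi_0+\dots+\Pi_J$ gives the first bound. The second matrix in
Eq.~(\ref{links}) has mean $\frac\beta2\theta_{J+1}\delta_{il}\Pi_i$. It has at
most $C2^{i+l}$ nonzero entries. Each is a sum of independent terms, with total
variance at most $C2^{-J}$. Chebyshev's inequality for the Hilbert-Schmidt norm
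then bounds the probability of failure by a small multiple of $2^{-(i+l)/4}$,
once the constant in Eq.~(\ref{links}) is large. Summing proves the claim.

For each factor $D$ of a word we have $\|D\Pi_j\|\le2^{1-j}$. Moreover, either
$D-K_0$ or $D$ has norm at most $4^{1-j}$ on every $\Pi_j$, according as $D$
contains one factor $K_t$ or more. The first bound in Eq.~(\ref{links})
therefore extends the second from $K_0$ to every $D$, with a larger constant.

We now sort by scales and treat the resonant terms separately, as in the
paraproduct calculus~\cite{gip}. Insert $\sum_{j_s\ge1}\Pi_{j_s}$ beside each
$D_s$ in Eq.~(\ref{word}), and put $j_0=j_{r+1}=0$. Call $s$ a peak if
$j_s>\max(j_{s-1},j_{s+1})$. Fix the set of peaks, for which there are at most
$2^r$ choices, and fix $j_s$ at all other positions. No two peaks are adjacent,
and each peak index ranges freely above its two neighbours. Summing over it
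gives a factor covered by the second bound. We charge that factor as
$2^{3j/8}$ to each neighbour, where $j$ is the neighbour's index.

Two adjacent positions that are not peaks are joined by a factor covered by
the first bound. We charge it as $2^{j/2}$ to the one with the larger index, or
as $2^{j/4}$ to each in case of a tie. A position that is not a peak is charged
$2^{j/2}$ at most once. Including $\|D\Pi_j\|$, its total weight is at most
\[
C\,2^{-j}\,2^{j/2}\,2^{3j/8}=C\,2^{-j/8}.
\]
This is summable in $j$, so the word has norm at most $C^{r+1}$. As $r$ does
not exceed the length, $\rho$ is bounded by a constant $\rho_0$. \done

To use $\rho$ as a cutoff, we need to know how it changes along $R_b$.

\stmt{Lemma 4}{Along a trajectory of $R_b$ on which
$0<\lambda_1<\dots<\lambda_6<1$ and $\|B\|\le C$, the matrix $M$ is constant,
and $1/\rho$ is Lipschitz with a constant independent of $N$ and of the gaps
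between the six levels.}

{\it Proof.} The lower diagonal block of $\ad_bV$ is zero, so $\dot M=0$. Also
\[
\Xi=\begin{pmatrix}\Xi_0&-\Gamma^*\\ \Gamma&0\end{pmatrix},\qquad
\Gamma=\sum_{i=1}^6K_{\lambda_i}GY_bE_{ii},
\]
where $\Xi_0$ is the matrix $\Xi$ of the isolated pair $(\Lambda_0,B)$. Thus
\begin{equation}
\begin{aligned}
\dot B&=[B,\Xi_0]+G^*\Gamma+\Gamma^*G,\\
\dot G&=G\Xi_0+W\Gamma-\Gamma B,\\
\dot W&=-G\Gamma^*-\Gamma G^* .
\end{aligned} \label{flow}
\end{equation}
Differentiate a word of length $n$, keeping its values of $t$ fixed. The terms
with $\Xi_0$ generate a unitary conjugation, which does not change the norm.
The other terms from $\dot G$ give words of length $n+1$. Each term from
$\dot W$ splits the word into two, of total length $n+1$. In the flow time $r$
we therefore have
\[
u_n(r)\le u_n(0)+C_1\int_0^r\Big(u_{n+1}+\sum_{j=1}^nu_ju_{n+1-j}\Big)dr',
\]
where $C_1$ depends only on the bound for $\|B\|$.

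Let $v(r)=(\rho(0)^{-1}-2C_1r)^{-1}$, on a compact interval where it is finite.
The sequence $v^n$ satisfies the reverse inequality. Choose $Q$, which may
depend on $N$ and on the trajectory, such that $u_n\le Q^n$ and $v\le Q$ on
this interval. Subtracting the two inequalities shows that
\[
e(r)=\sum_n(2Q)^{-n}(u_n-v^n)_+\le1
\quad\text{obeys}\quad e(r)\le6C_1Q\int_0^re\,dr' .
\]
By Gronwall's inequality $e=0$. Hence $1/\rho(r)\ge1/\rho(0)-2C_1r$. The same
argument applies backwards in time. \done

{\it Proof of Theorem 2.} Fix the objects of Lemmas 2 and 3. Let $\eta>0$ be
small and write $\Lambda_0=\eta\xi$. All constants below are independent of
both $N$ and $\eta$. Define
\[
\chi=\Big(\frac1\rho-\frac1{2\rho_0}\Big)_+
\]
when ${\cal A}$ occurs and the spectrum is $A$-regular, and $\chi=0$ otherwise.
Let ${\cal G}\subset{\cal A}$ be the set where the spectrum is $A$-regular,
$\rho\le2\rho_0$, and $(\xi,B)$ lies in the support of $\phi$.

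On ${\cal A}$, in the region where all $\xi_i\in(0,1)$,
\begin{equation}
d\mu=\eta^{6+15\beta}\,Z(M)^{-1}\prod_{i=1}^6w_2(\eta\xi_i)\;
dm(\xi,B)\,d\omega(M,G,W). \label{mu}
\end{equation}
Here $w_2$ is given by Eq.~(\ref{w}) with $L=2$, the factor $Z(M)$ normalizes
the conditional density of the six levels in $(-2,2)$, and $\omega$ is the law
of $(M,G,W)$ restricted to ${\cal A}$. For a regular spectrum, the bounds
following Eq.~(\ref{w}) give $c\le Z\le C$. Also $|\Tr K_t|\le3A$, so
$|(\ln w_2)'|\le C$ on $[0,1]$ and $w_2(\eta\xi_i)=1+O(\eta)$.

Let $F=F_1F_2$ be as in Lemma 1, for any two distinct nonzero parameters, with
$F_1$ and $F_2$ of compact support. Then $F$ has compact support, and
$\int\chi\phi\,{\cal D}F\,d\mu=0$. We integrate by parts. The field $S_b$
preserves $\mu$ and $\chi$, and acts on $(\xi,B)$ as $S_b^0$. The field
$T_b=\eta T_b^0$ moves only $B$. With adjoints taken in $L^2(m)$, we obtain
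\[
0=\sum_b\int\chi\phi_b\,\eta R_bF\,d\mu,\qquad
\phi_b=\sum_{\sigma:\,\sigma(1)=b}\sgn(\sigma)\,
T^{0*}_{\sigma(3)}S^{0*}_{\sigma(2)}\phi .
\]
By Lemma 4, $\chi$ is Lipschitz along the trajectories of $R_b$ near the
support of $\phi$. Its derivative $R_b\chi$ along them thus exists almost
everywhere and is bounded by $C$. This justifies the last integration by parts,
which gives
\begin{equation}
\int hF\,d\mu=0,\qquad
h=-\eta\sum_b\big[\phi_bR_b\chi+\chi R_b\phi_b
+\chi\phi_b\,{\rm div}_\mu R_b\big]. \label{h}
\end{equation}
The function $h$ vanishes outside ${\cal G}$.

We estimate the three terms of $h$ on ${\cal G}$. The first is $O(\eta)$. For
the second, Eq.~(\ref{flow}) and $\|G^*\Gamma\|\le6u_1\le12\rho_0$ give
$\eta R_b\phi_b=R^0_b\phi_b+O(\eta)$.

For the third, note that $\dot\Lambda$ does not depend on $\Lambda$, that $\Xi$
is linear in $V$, and that $X\mapsto[X,\Xi]$ is skew. The Lebesgue divergence
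of $R_b$ is therefore $\sum_X\Tr(V[\Xi(X),X])$, summed over an orthonormal
basis of Hermitian matrices adapted to the entries. The basis elements in the
block $B$ give the divergence for the isolated pair. Those in $W$ give zero.
Those in $G$ give
\[
-\beta\sum_{i,j\le6}(Y_b)_{ij}\,{\rm Re}B_{ij}\,\Tr K_{\lambda_j}=O(1).
\]
The field $R_b$ preserves $\Tr V^2$, just as $R^0_b$ preserves $\Tr B^2$, and
$R_b\sum_i\ln w_2(\lambda_i)=O(1)$. It follows that
$\eta\,{\rm div}_\mu R_b={\rm div}_mR^0_b+O(\eta)$. Altogether,
\begin{equation}
h=\chi\,{\cal D}^{0*}\phi+O(\eta)\quad\text{on }{\cal G}. \label{happrox}
\end{equation}

In particular $|h|\le C_2$ for a constant $C_2$, and we define
\[
\nu=\big(1+h/2C_2\big)\mu .
\]
The products $F_1F_2$ determine the joint law of two spectra, and $H(x)$ is a
multiple of $H_0+a\tan(x/a)V$. By Eq.~(\ref{h}), $\nu$ is thus a probability
measure with the two-time law of $\mu$ at a dense set of pairs of parameter
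values. The remaining pairs follow because the spectra are continuous in $x$.

It remains to evaluate the observables. In Eq.~(\ref{obs}) take
\[
f(\kappa)=g(\eta\kappa),\qquad f_l(z)=g_l(z/\eta),\qquad x_l=\eta y_l .
\]
We claim that, almost everywhere on ${\cal G}$,
\begin{equation}
\Phi_\alpha=\Phi_\alpha^0(\xi,B)+O(\eta),\qquad\alpha=1,2. \label{phiapprox}
\end{equation}
The levels in $[-1,1]$ are the first six, and for these
\[
\epsilon_i''(0)=\kappa_i/\eta-2(G^*K_{\lambda_i}G)_{ii}-\lambda_i/a^2
=\kappa_i/\eta+O(1).
\]
This settles $\alpha=1$.

For $\alpha=2$, consider $\Sigma(z,y)=G^*(M+yW-z)^{-1}G$. Its Taylor series is
\[
\sum_{n\ge0}G^*[K_0(z-yW)]^nK_0G ,
\]
whose $n$th term is a combination of words of length $n+1$. On the square
$|z|,|y|<1/8\rho_0$ the series converges and has norm at most $4\rho_0$. It
equals the rational function $\Sigma$ wherever the inverse exists in this
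square, as one sees by clearing denominators.

Fix $y=a\tan(x_l/a)=\eta y_l+O(\eta^3)$. Since $G$ has a density and is
independent of $(M,W)$, almost surely each eigenvalue of $M+yW$ is a pole of
$\Sigma(\cdot,y)$. So $M+yW$ has no eigenvalue in $|z|<1/8\rho_0$. By the Schur
complement formula, for $z$ in this interval the number of eigenvalues of
$\Lambda+yV$ below $z$ is a constant plus the number of negative eigenvalues of
\[
\Lambda_0+yB-z-y^2\Sigma(z,y).
\]
The last term has norm $O(\eta^2)$. For small $\eta$ the interval therefore
contains exactly six eigenvalues of $\Lambda+yV$, each within $O(\eta^2)$ of
the corresponding eigenvalue of $\eta(\xi+y_lB)$. The others do not contribute
to $\Phi_2$. This proves Eq.~(\ref{phiapprox}).

Combining Eqs.~(\ref{mu}), (\ref{happrox}) and (\ref{phiapprox}), we find
\[
\langle\Phi_\alpha\rangle_\nu-\langle\Phi_\alpha\rangle_\mu
=\frac{\eta^{6+15\beta}}{2C_2}
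\bigg[\int\frac{\chi}{Z}\,d\omega\int\phi\,{\cal D}^0\Phi_\alpha^0\,dm
+O(\eta)\bigg].
\]
The first integral is bounded below by Lemma 3. The second is a nonzero
constant by Lemma 2. Fixing $\eta$ small enough, independently of $N$,
completes the proof. \done

The constant in Theorem 2 is very small, since the construction uses a rare
cluster of six levels. The change is also made around one energy and one value
of $x$. We have not shown that a difference of order one can occur in a
stationary ensemble as $N\to\infty$. Nor have we proved the analogue of
Theorem 2 for $k\ge3$, where Theorem 1(c) gives a difference that is uniform
in $N$ only in total variation.

To summarize, in each of the three symmetry classes the Gaussian level dynamics
is characterized by its $k$-time laws exactly when $k\ge k_*(N)$. The two-time
correspondence of Narayan and Shastry therefore fixes the dynamics only for one
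or two levels. Even when it holds exactly at every pair of parameter values, it
does not imply the Gaussian curvature distribution or three-point correlations
in the thermodynamic limit.

\end{document}
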